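# Greedy Approximation to Fixed Accuracy in Õ(d^{2/3}) Steps in d-Dimensional Spaces of Nontrivial Rademacher Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse convex combinations of atoms exist when independent sums concentrate, a property measured by the Rademacher type constant $T_p$ of the norm. Guarantees for finding such combinations greedily use the martingale type constant $K_p$ instead. In infinite dimensions the first constant gives no control over the second. We prove that, for $1<p<2$ and $1/p+1/q=1$, every norm on $\mathbb R^d$ satisfies
$$K_p\le C_p(1+\log d)^3\,\big(d^{1/q}\big)^{\frac{2}{p+2}}\,T_p^{\frac{p}{p+2}}.$$
Consequently, for fixed $p$, $T_p$ and accuracy, a greedy algorithm minimizes any 1-Lipschitz convex function over the convex hull of any compact set of atoms in the unit ball in $d^{2/(p+2)}$ steps, up to logarithmic factors. The exponent stays below $2/3$ however close $p$ is to 1. Only greedy steps are counted: the algorithm uses a surrogate objective that may be expensive to evaluate. For arbitrary norms, we show that a dyadic martingale with $n$ bounded steps and linear growth forces a copy of $\ell_1$ of dimension $n^3/d^2$, again up to logarithmic factors. The exponent $2/(p+2)$ in the inequality cannot be lowered below $1/2$. We do not determine its best value.

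## 1 Introduction

Many high dimensional models are convex combinations of a few simple objects, called atoms. Two questions arise about such models. The first is one of *existence*: how many atoms are needed to approximate a point of their convex hull? The second is one of *search*: how many atoms must be collected if we can reach them only by minimizing linear functions?

The standard answers involve different properties of the norm. Maurey's sampling argument [2] gives error $O(T_p\,t^{-1/q})$ with $t$ atoms, but it starts from a known representation of the target. Tewari, Ravikumar and Dhillon [1] obtain the same power of $t$ with a greedy algorithm. They use Pisier's renorming theorem [3], and so require *martingale* type $p$. This is a much stronger assumption, since there are spaces of Rademacher type 2 with no nontrivial martingale type [4, 5].

In dimension $d$ both constants are finite, and the question is how far apart they can be. John's theorem gives $K_p=O(d^{1/q})$ for every norm. At fixed accuracy this means $O(d)$ greedy steps, which is no sparser than Carathéodory's theorem. Does the existence of sparse approximations allow a greedy algorithm to do polynomially better?

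In this paper, we show that it does. For fixed $p\in(1,2)$, fixed $T_p$ and fixed accuracy, $d^{2/(p+2)}$ greedy steps suffice up to logarithmic factors (Theorem 1). We also give a version with no type assumption. If $k$ atoms always suffice for accuracy $\varepsilon/128$, then $d^{2/3}k^{1/3}$ greedy steps suffice for accuracy $6\varepsilon$, up to factors polynomial in $\log d$ and $1/\varepsilon$ (Corollary 4). These results bound the number of linear minimizations, and hence of atoms. They do not bound running time.

Greedy convex approximation in uniformly smooth spaces is studied in [6, 7], and the optimality of Maurey's exponent in [8]. Martingale type also governs online linear learning [9]. Recent work bounds the complexity of convex optimization through sequential fat-shattering dimension [10] and through stable selectors [11], with nearly optimal rates for pairs of $\ell_p$ norms. The closest geometric results concern independent sums. Elton's theorem [12], sharpened in [13], finds a copy of $\ell_1$ when a Rademacher average grows linearly. Our Theorem 3 is a martingale version, in which a dependence on $d$ is unavoidable by [4]. We are not aware of a published bound on the number of greedy steps that saves a power of $d$ independent of $p$ and $T_p$.

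Our main tool is a quantization theorem (Theorem 2). Any finitely supported distribution on the unit ball can be encoded with about $d/m$ bits so that the error is controlled by a Gaussian vector no larger than a normalized random sum of $m$ vectors, up to logarithmic factors. For $m=d$, this resembles Tomczak-Jaegermann's theorem that $d$ vectors determine the type 2 constant [14]. Taking $m$ much smaller than $d$ produces our exponent. The proof combines a Lindeberg-type argument, Pisier's $K$-convexity estimate [18], and decompositions of measures by Gaussian observations as in [16, 17]. We then treat the encoding error by Gaussian smoothing, as in [15], and the codewords by counting shattered sets, as in [13].

## 2 Preliminaries

### 2.1 Norms, Trees, and Type

Let $V=(\mathbb R^d,\|\cdot\|)$ have unit ball $B$ and dual norm $\|\cdot\|_\star$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $g$ for a standard Gaussian vector, and $\sigma_1,\sigma_2,\dots$ for independent uniform signs. Throughout,
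$$L:=1+\log d,\qquad 1/p+1/q=1 .$$
Constants $C,c>0$ are absolute, and $C_p$ depends only on $p$. Entropy $H$ and mutual information $I$ are measured in nats.

The constants $T_p$ and $K_p$ are the least numbers such that
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le T_p\Big(\sum_i\|x_i\|^p\Big)^{1/p},\qquad \mathbb E\Big\|\sum_tD_t\Big\|\le K_p\Big(\sum_t\mathbb E\|D_t\|^p\Big)^{1/p}$$
for all finite sequences of vectors $x_i$ and of martingale differences $D_t$. Thus $1\le T_p\le K_p$.

A *tree* of depth $n$ is a sequence of vectors $z_t=z_t(\sigma_1,\dots,\sigma_{t-1})$, $1\le t\le n$. For $0\in S\subseteq B$, define
$$R_n(S):=\sup_{S\text{-valued trees}}\mathbb E\Big\|\sum_{t\le n}\sigma_tz_t\Big\|,\qquad r_m:=\sup_{x_1,\dots,x_m\in B}\mathbb E\Big\|\sum_{i\le m}\sigma_ix_i\Big\| .$$
We have $\sqrt{m/2}\le r_m\le\min\{m,T_pm^{1/p}\}$, where the lower bound is Khintchine's inequality.

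For $0<\delta\le1$, let $\ell(\delta)$ be the largest number of vectors $x_i\in B$ such that
$$\Big\|\sum_i\alpha_ix_i\Big\|\ge\delta\sum_i|\alpha_i|\quad\text{for all real }\alpha_i.$$
Then $1\le\ell(\delta)\le\min\{d,(T_p/\delta)^q\}$.

John's theorem provides coordinates in which $\|x\|\le|x|\le\sqrt d\,\|x\|$. Hence every tree satisfies
$$\mathbb E\Big\|\sum_t\sigma_tz_t\Big\|\le\Big(d\sum_t\mathbb E\|z_t\|^2\Big)^{1/2}.\tag{1}$$
If $\sum\|x_i\|^p=1$, apply (1) to the terms of norm at most $d^{-1/p}$ and the triangle inequality to the others. This gives
$$T_p\le2d^{1/q}.\tag{2}$$

### 2.2 Examples

**Example 1. (Smooth norms)** In $\ell_p^d$ with $1<p\le2$, both $T_p$ and $K_p$ are bounded independently of $d$.

**Example 2. (The $\ell_1$-norm)** In $\ell_1^d$, both constants are of order $d^{1/q}$.

**Example 3. (A polynomial gap)** For every $d=n^2$, there is a norm on $\mathbb R^d$ with $T_2\le C\sqrt L$ and $R_n(B)=n$. It satisfies $T_p\le C\sqrt L$ and $K_p\ge(d^{1/q})^{1/2}$ for all $1<p\le2$. The construction is in the appendix.

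### 2.3 Known Results

We use the following four results.

**Fact 1** (Pisier [18, Chapter 2]). *If $y:\mathbb R^d\to\mathbb R^d$ is measurable, $\|y\|_\star\le1$ pointwise, and $A=\mathbb E[y(g)g^\top]$, then $\mathbb E\|Ag\|_\star^2\le\kappa^2$, where $\kappa=CL$.*

**Fact 2** (Gaussian channel [17, 19]). *Let $\xi$ be a bounded random vector, $W$ an independent standard Brownian motion, and $Y_\lambda=\lambda\xi+W_\lambda$. The conditional law of $\xi$ given $(Y_s)_{s\le\lambda}$ depends only on $Y_\lambda$. Moreover,*
$$I(\xi;Y_\lambda)\le\tfrac\lambda2\,\mathbb E|\xi|^2,\qquad \frac{d}{d\lambda}\mathbb E\big|\mathbb E[\xi\mid Y_\lambda]\big|^2=\mathbb E\|\mathrm{Cov}(\xi\mid Y_\lambda)\|_F^2 .$$

**Fact 3** (Li and El Gamal [20]). *If $I(u;v)<\infty$, there are a random variable $\omega$ independent of $u$ and a function $\varphi$ such that $(u,\varphi(u,\omega))$ has the law of $(u,v)$ and $H(\varphi(u,\omega)\mid\omega)\le C(1+I(u;v))$.*

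Let $\mathrm{sfat}_\delta(S)$ be the largest depth of an $S$-valued tree $z$ with the following property. For some real-valued tree $s$, every sign sequence $\sigma$ admits a $y$ with $\|y\|_\star\le1$ and $\sigma_t(\langle y,z_t\rangle-s_t)\ge\delta/2$ for all $t$.

**Fact 4** (Rakhlin, Sridharan and Tewari [21]). *For $0<\alpha\le1$,*
$$R_n(S)\le4\alpha n+12\sqrt n\int_\alpha^1\sqrt{\mathrm{sfat}_\delta(S)\log(2en/\delta)}\,d\delta .$$

## 3 Problem Setup

Let $\mathcal A\subseteq B$ be a compact set of atoms, and let $f:V\to\mathbb R$ be convex and 1-Lipschitz. We consider
$$\min_{x\in\mathrm{conv}(\mathcal A)}f(x),\tag{3}$$
and write $x^\star$ for a minimizer. Convex approximation of a target $h$ is the case $f(x)=\|x-h\|$. The norm and $f$ are known. The atoms are accessed through *greedy steps*, each of which minimizes one linear function over $\mathcal A$.

### 3.1 Smoothness

Neither $f$ nor the norm is assumed smooth. We obtain a smooth surrogate by the construction underlying Pisier's renorming theorem [3]. Given a penalty $\psi:V\to[0,\infty]$ with $\psi(0)=0$, define
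$$\Phi(x):=\sup\mathbb E\Big[f\Big(x+\sum_t\sigma_tz_t\Big)-\sum_t\psi(z_t)\Big],\qquad \Delta:=\sup\mathbb E\Big[\Big\|\sum_t\sigma_tz_t\Big\|-\sum_t\psi(z_t)\Big].$$
Both suprema are over trees of arbitrary finite depth. Note that $\Phi$ does not depend on $\mathcal A$.

**Lemma 1.** *If $\Delta<\infty$, then $\Phi$ is convex and 1-Lipschitz, and $f\le\Phi\le f+\Delta$. For all $x,z$ and $X\in\partial\Phi(x)$,*
$$\Phi(x+z)\le\Phi(x)+\langle X,z\rangle+2\psi(z).\tag{4}$$

*Proof.* The first assertions follow directly from the definitions. Joining two trees below a root labelled $z$ gives $\Phi(x)\ge\frac12\Phi(x+z)+\frac12\Phi(x-z)-\psi(z)$. Combine this with $\Phi(x-z)\ge\Phi(x)-\langle X,z\rangle$. ∎

## 4 Greedy Algorithm and Analysis

We run the scheme of [1] on the surrogate.

---
**Algorithm 1** Greedy minimization with penalty $\psi$

1. Let $x_0$ be any atom.
2. **for** $t=0,1,2,\dots$ **do**
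3. $\quad$ Choose $X_t\in\partial\Phi(x_t)$ and $a_t\in\operatorname{argmin}_{a\in\mathcal A}\langle X_t,a\rangle$.
4. $\quad$ Let $x_{t+1}$ minimize $\Phi$ on the segment $[x_t,a_t]$.
5. **end for**
---

Put $\delta_t=\Phi(x_t)-\Phi(x^\star)$. Since $\langle X_t,a_t-x_t\rangle\le\langle X_t,x^\star-x_t\rangle\le-\delta_t$, Lemma 1 gives, for every $\alpha\in[0,1]$,
$$\delta_{t+1}\le(1-\alpha)\delta_t+2\psi\big(\alpha(a_t-x_t)\big),\qquad f(x_t)-f(x^\star)\le\delta_t+\Delta.\tag{5}$$

**Theorem 1.** *Let $1<p<2$. Every norm on $\mathbb R^d$ satisfies*
$$K_p\le C_pL^3\,\big(d^{1/q}\big)^{\frac2{p+2}}\,T_p^{\frac p{p+2}}.\tag{6}$$
*For each $N\ge1$, Algorithm 1 with $\psi(z)=K_pN^{(p-1)/q}\|z\|^p$ satisfies*
$$f(x_N)-f(x^\star)\le C_pL^3\,T_p^{\frac p{p+2}}\left(\frac{d^{2/(p+2)}}{N}\right)^{1/q}.\tag{7}$$

The main ingredient is the following theorem, which we prove in Section 5.

**Theorem 2.** *Let $u$ be a random vector with finitely many values in $B$, and let $m\ge1$ be an integer. There are a map $\pi$ from the support of $u$ into $B$ and a positive definite matrix $Q$ such that*
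$$H(\pi(u))\le C\Big(1+\frac{dL^2}m\Big),\qquad \mathbb E\big|Q^{-1/2}(u-\pi(u))\big|^2\le3d,\qquad \mathbb E\|Q^{1/2}g\|\le CL^2\frac{r_m}{\sqrt m}.$$

We also need three lemmas about trees. Their proofs use standard arguments and are in the appendix.

**Lemma 2.** *Let $0\in S\subseteq B$. If an $S$-valued tree has at most $M$ nonzero terms in expectation, then $\mathbb E\|\sum_t\sigma_tz_t\|\le(1+M/b)R_b(S)$ for every integer $b\ge1$.*

**Lemma 3.** *Let $0\in S\subseteq B$ and $\log|S|\le h$, where $h\ge1$. For $1/n\le\alpha\le1$,*
$$R_n(S)\le4\alpha n+C\log(2n)\sqrt{nh}\int_\alpha^1\sqrt{\ell(\delta/4)}\,d\delta.\tag{8}$$
*In particular, $R_n(S)\le C_p\log(2n)\,T_p\,h^{1/q}n^{1/p}$ for $1<p<2$.*

**Lemma 4.** *For every tree and every positive definite $Q$,*
$$\mathbb E\Big\|\sum_t\sigma_tz_t\Big\|\le\Big(2\,\mathbb E\|Q^{1/2}g\|\sum_t\mathbb E\big[\,|Q^{-1/2}z_t|\,\|z_t\|\,\big]\Big)^{1/2}.$$

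*Proof of Theorem 1.* Write $T=T_p$ and $n_0=d^{2/(p+2)}T^{qp/(p+2)}$. We first show that
$$R_n(B)\le D\,n^{1/p}\quad\text{for all }n,\qquad\text{where }D=C_pL^2n_0^{1/q}.\tag{9}$$
For $n\ge d^{p/(2-p)}$, this follows from (1). We may therefore assume $\log(2n)\le C_pL$.

Fix a $B$-valued tree $z$ of depth $n$. Let $u=z_t(\sigma)$, with $t$ uniform on $\{1,\dots,n\}$ and independent of $\sigma$. Apply Theorem 2 with an integer $m$ to be chosen below, and denote its entropy bound by $h=C(1+dL^2/m)\ge1$. We split each $z_t$ into its codeword $\pi(z_t)$ and its error $z_t-\pi(z_t)$. Both sequences are trees.

*The errors.* They have norm at most 2, and $\sum_t\mathbb E|Q^{-1/2}(z_t-\pi(z_t))|\le n\sqrt{3d}$. Lemma 4 gives
$$\mathbb E\Big\|\sum_t\sigma_t\big(z_t-\pi(z_t)\big)\Big\|\le CL\Big(n\sqrt d\,\frac{r_m}{\sqrt m}\Big)^{1/2}.\tag{10}$$
The left side is also at most $2n$. Put $n_1=\sqrt d\,Tm^{1/p-1/2}$. Since $\min\{n,\sqrt{nn_1}\}\le n^{1/p}n_1^{1/q}$, the errors contribute at most $CL\,n_1^{1/q}n^{1/p}$.

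*The codewords.* Let $S_j$ be the set of values of $\pi(u)$ that have probability at least $\exp(-2^jh)$, and let $S_{-1}=\emptyset$. Then $\log|S_j\cup\{0\}|\le2^{j+1}h$. Markov's inequality gives $\mathbb P(\pi(u)\notin S_j)\le2^{-j}$.

For $0\le j\le\lceil\log_2n\rceil$, the expected number of indices $t$ with $\pi(z_t)\in S_j\setminus S_{j-1}$ is thus at most $2^{1-j}n$. Apply Lemma 2 with $b=\lceil2^{-j}n\rceil$, followed by Lemma 3. These terms contribute at most
$$C_pLT\,(2^jh)^{1/q}(2^{-j}n)^{1/p}.$$
As $1/p>1/q$, these bounds form a convergent geometric series. The expected number of remaining terms is at most 1. Altogether,
$$\mathbb E\Big\|\sum_t\sigma_tz_t\Big\|\le C_pL\,\big(T^qh+n_1\big)^{1/q}n^{1/p}.$$
Choose $m=\lceil T^{2q/(p+2)}d^{p/(p+2)}\rceil$. Then $T^qd/m\le n_0$ and $n_1\le2n_0$. Also $T^q\le C_pn_0$ by (2). Since $2/q<1$, this proves (9).

*Trees with unequal norms.* Suppose $\sum_t\mathbb E\|z_t\|^p=1$, and let $J=\lceil(\log_2d)/(2-p)\rceil$. We split the terms according to their norms.

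- Terms of norm greater than 1 contribute at most 1, by the triangle inequality.
- Terms of norm at most $2^{-J}$ contribute at most $(d\,2^{-J(2-p)})^{1/2}\le1$, by (1).
- For $1\le j\le J$, the expected number of terms with norm in $(2^{-j},2^{1-j}]$ is at most $2^{jp}$. They contribute at most $8D$, by (9) and Lemma 2 with $b=\lceil2^{jp}\rceil$.

So the martingale type inequality holds for all trees with constant $K=2+8DJ\le C_pL^3n_0^{1/q}$.

*General martingales.* Take $\psi=\lambda\|\cdot\|^p$. Then
$$\Delta\le\sup_{s\ge0}(Ks-\lambda s^p)\le K^q\lambda^{1-q}.\tag{11}$$
Apply Lemma 1 to the function $\|\cdot\|$. Its surrogate is differentiable by (4), with bounded gradient. Sum (4) along a martingale with $M=\sum_t\mathbb E\|D_t\|^p$ and take expectations. This gives $\mathbb E\|\sum_tD_t\|\le K^q\lambda^{1-q}+2\lambda M$. The choice $\lambda=KM^{-1/q}$ yields $K_p\le3K$, which is (6).

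*The algorithm.* Use $\alpha=2/(t+2)$ in (5), and multiply by $(t+1)(t+2)$ to obtain
$$(t+1)(t+2)\delta_{t+1}\le t(t+1)\delta_t+32\lambda(t+1)^{2-p}.$$
Summing gives $\delta_N\le32\lambda N^{1-p}$. Inequality (11) also holds with $K_p$ in place of $K$. For $\lambda=K_pN^{(p-1)/q}$, we conclude that $f(x_N)-f(x^\star)\le33K_pN^{-1/q}$. This proves (7). ∎

**Remark 1.** Up to the factor $C_pL^3$, the bound (6) is a weighted geometric mean of $T_p$ and the bound $d^{1/q}$ from John's theorem. It is tight up to that factor in Example 2. Example 3 shows that the exponent $2/(p+2)$ cannot be replaced by a number below $1/2$.

**Remark 2.** At $p=2$ no quantization is needed. Lemma 4 with $Q=\sum_t\mathbb Ez_tz_t^\top$, restricted to its range, gives $K_2\le Cd^{1/4}T_2^{1/2}$. Combining this with $T_2\le CT_pd^{1/p-1/2}$ [14] would give $d^{1/p}$ steps at fixed accuracy. That saving vanishes as $p\to1$, whereas the saving in Theorem 1 does not.

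## 5 Proof of the Quantization Theorem

We choose an observation of $u$ that cannot be improved cheaply. We then show that a sum of $m$ independent estimation errors increases a suitable convex function as fast as a Gaussian vector would. Throughout this section,
$$\eta=\frac1{100},\qquad \tau=\frac1{9m},\qquad J=\frac{3L}\eta,\qquad \beta=\frac{\eta}{J\tau}.$$

### 5.1 Choosing an Observation

There is a positive definite $G$ with
$$\mathbb E\|G^{1/2}g\|^2\le1,\qquad \langle G^{-1}x,x\rangle\le d^2\quad(x\in B).$$
Indeed, take $G=\mathrm{Id}/d$ in John's coordinates.

For a finite-dimensional random vector $Z$ jointly distributed with $u$, put
$$\Sigma(Z)=\mathbb E\,\mathrm{Cov}(u\mid Z),\qquad \Psi(Z)=\beta I(u;Z)+\log\det(\Sigma(Z)+G).$$
Since $\Psi\ge\log\det G$, we can choose $Z_0$ with $\Psi(Z_0)\le\inf\Psi+\eta$. Comparison with a constant observation gives $\beta I(u;Z_0)\le d\log(1+d^2)+\eta$. Hence
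$$I(u;Z_0)\le CdL^2/m.\tag{12}$$

Set $Q=\Sigma(Z_0)+G$ and change coordinates so that $Q=\mathrm{Id}$. Then $G\preceq\mathrm{Id}$, so $|x|\le d$ on $B$. For any further observation $Z'$, the matrix $M=\Sigma(Z_0)-\Sigma(Z_0,Z')$ satisfies $0\preceq M\prec\mathrm{Id}$. The choice of $Z_0$ therefore implies
$$\operatorname{tr}M\le-\log\det(\mathrm{Id}-M)\le\beta I(u;Z'\mid Z_0)+\eta.\tag{13}$$

The estimate $\hat u=\mathbb E[u\mid Z_0]$ lies in $B$, satisfies $\mathbb E|u-\hat u|^2\le d$, and has $I(u;\hat u)\le I(u;Z_0)$. Apply Fact 3 to $(u,\hat u)$. By Markov's inequality, we can fix $\omega$ so that the entropy and the mean squared error of $\pi=\varphi(\cdot,\omega)$ are both at most three times their averages. With (12), this proves the first two assertions of Theorem 2. It remains to bound
$$w:=\mathbb E\|g\|.$$

### 5.2 A Gaussian Vector in the Dual Ball

Let $y(x)$ be the gradient of the norm, which exists almost everywhere, and let $A=\mathbb E[y(g)g^\top]$. This is the Hessian at 0 of the convex function $x\mapsto\mathbb E\|x+g\|$. So $A\succeq0$ and $\operatorname{tr}A=w$.

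Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A$. Since $\sum_{k\le d}1/k\le L$, some $k$ satisfies $ka_k\ge w/L$. Write $a=a_k$, and let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors. As $a^2P\preceq A^2$, Jensen's inequality and Fact 1 give
$$\mathbb E\|aPg\|_\star^2\le\kappa^2.\tag{14}$$
It suffices to prove
$$ak\le C\kappa\,r_m/\sqrt m.\tag{15}$$

We have
$$a\operatorname{tr}(PG)\le a\operatorname{tr}(PG^{1/2})=\mathbb E\langle aPg,G^{1/2}g\rangle\le\kappa .$$
If $ak\le\kappa/\eta$, then (15) holds because $r_m\ge\sqrt{m/2}$. We may thus assume $\operatorname{tr}(PG)\le\eta k$. Identify the range of $P$ with $\mathbb R^k$, and put $\xi=P(u-\hat u)$. Then
$$|\xi|\le2d,\qquad \mathbb E\xi\xi^\top\preceq\mathrm{Id},\qquad \mathbb E|\xi|^2\ge(1-\eta)k.\tag{16}$$

### 5.3 A Window of Stable Covariance

Let $Y_\lambda=\lambda\xi+W_\lambda$, where $W$ is a standard Brownian motion in $\mathbb R^k$ independent of $(u,Z_0)$. Let $\mathcal F_\lambda$ be generated by $Z_0$ and $(Y_s)_{s\le\lambda}$. Define
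$$\mu_\lambda=\mathbb E[\xi\mid\mathcal F_\lambda],\qquad N_\lambda=\mathbb E[\xi\xi^\top\mid\mathcal F_\lambda],\qquad \Gamma_\lambda=N_\lambda-\mu_\lambda\mu_\lambda^\top .$$
Apply Fact 2 conditionally on $Z_0$, and use (13) with $Z'=Y_\lambda$. For $\lambda\le2J\tau$, we get
$$\int_0^\lambda\mathbb E\|\Gamma_s\|_F^2\,ds=\mathbb E|\mu_\lambda|^2\le\beta\lambda k/2+\eta\le2\eta k.\tag{17}$$

Next put $\phi(\lambda)=\mathbb E\operatorname{tr}(N_\lambda\log N_\lambda)$. By (16), $\phi$ takes values in $[-k/e,\,k\log(4d^2)]$, an interval of length at most $3Lk$.

The process $N_\lambda$ is a martingale. In particular, for $\lambda\le\lambda'$, the range of $N_{\lambda'}$ is almost surely contained in that of $N_\lambda$. Therefore
$$\phi(\lambda')-\phi(\lambda)=\mathbb E\operatorname{tr}\big[N_{\lambda'}(\log N_{\lambda'}-\log N_\lambda)-N_{\lambda'}+N_\lambda\big]\ge\mathbb E\big\|N_{\lambda'}^{1/2}-N_\lambda^{1/2}\big\|_F^2.\tag{18}$$
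For the inequality, expand both traces in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ for each pair of eigenvalues.

Now average over $\lambda\in[0,J\tau]$. The nonnegative quantity $\phi(\lambda+\tau)-\phi(\lambda)$ has average at most $3Lk/J=\eta k$. By (17), $\tau\mathbb E\|\Gamma_\lambda\|_F^2$ has average at most $2\eta k/J\le\eta k$. Hence some $\lambda_0\in[0,J\tau]$ satisfies
$$\phi(\lambda_0+\tau)-\phi(\lambda_0)\le2\eta k,\qquad \tau\,\mathbb E\|\Gamma_{\lambda_0}\|_F^2\le2\eta k.\tag{19}$$

Set $\Gamma=\Gamma_{\lambda_0}$, $v=u-\mathbb E[u\mid\mathcal F_{\lambda_0}]$ and $\zeta=Pv=\xi-\mu_{\lambda_0}$. By (16) and (17),
$$\mathbb Ev=0,\qquad\|v\|\le2,\qquad \mathbb E\zeta\zeta^\top=\mathbb E\Gamma\preceq\mathrm{Id},\qquad \operatorname{tr}\mathbb E\Gamma\ge(1-3\eta)k.\tag{20}$$

### 5.4 A Convex Test Function

From now on, $g$ is a standard Gaussian vector in $\mathbb R^k$, independent of $u$ and $\mathcal F_{\lambda_0}$ jointly. Let
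$$\mathcal K=\{y\in\mathbb R^k:\ a\|y\|_\star\le\kappa/\eta\},\qquad F_0(x)=\max_{y\in\mathcal K}\big(\langle y,x\rangle-\tfrac12|y|^2\big).$$
The function $F_0$ is convex. Its gradient is the Euclidean nearest-point map $\Pi$ onto $\mathcal K$, which is 1-Lipschitz. Define
$$\Theta(x)=\nabla^2\,\mathbb EF_0(x+g),\qquad F(x)=\mathbb EF_0(x+\sqrt2g).$$
Then $0\preceq\Theta\preceq\mathrm{Id}$ and $\nabla^2F(x)=\mathbb E\Theta(x+g)$. For a symmetric matrix $M$, Gaussian integration by parts gives $\operatorname{tr}(M\Theta(x))=\mathbb E\langle Mg,\Pi(x+g)\rangle$. Consequently,
$$\big|\operatorname{tr}(M\Theta(x))-\operatorname{tr}(M\Theta(x'))\big|\le\|M\|_F\,|x-x'|.\tag{21}$$

By (14), $\mathbb P(\sqrt2g\notin\mathcal K)\le2\eta^2$. Also $\langle x,\Pi(x)\rangle\ge0$ and $\mathbb E|g|^4\le3k^2$. Thus
$$\operatorname{tr}\nabla^2F(0)=\tfrac1{\sqrt2}\mathbb E\langle g,\Pi(\sqrt2g)\rangle\ge\mathbb E\big[|g|^2\mathbf 1\{\sqrt2g\in\mathcal K\}\big]\ge(1-3\eta)k.$$
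By (21), $\operatorname{tr}(\mathrm{Id}-\nabla^2F(x))\le3\eta k+\sqrt k\,|x|$. Together with (20), this gives
$$\mathbb E\operatorname{tr}\big(\Gamma\,\Theta(x+g)\big)=\operatorname{tr}\big(\mathbb E\Gamma\;\nabla^2F(x)\big)\ge(1-6\eta)k-\sqrt k\,|x|.\tag{22}$$

### 5.5 Adding One Error at a Time

Fix $x\in\mathbb R^k$ and $0<s\le\sqrt\tau$. Then
$$\frac{d^2}{ds^2}\mathbb EF(x+s\zeta)=\mathbb E\langle\Theta'\zeta,\zeta\rangle,\qquad\text{where }\Theta'=\Theta(x+s\zeta+g).$$
The difficulty is that $\Theta'$ depends on $\zeta$. To handle this, put $\lambda=\lambda_0+s^2$ and realize $g$ as $(W_\lambda-W_{\lambda_0})/s$. Then
$$s\zeta+g=(Y_\lambda-Y_{\lambda_0})/s-s\mu_{\lambda_0},$$
so $\Theta'$ is $\mathcal F_\lambda$-measurable. Since $\mathbb E[\zeta\zeta^\top\mid\mathcal F_\lambda]\succeq\Gamma_\lambda$, we obtain
$$\begin{aligned}
\mathbb E\langle\Theta'\zeta,\zeta\rangle
&\ge\mathbb E\operatorname{tr}(N_\lambda\Theta')-\mathbb E|\mu_\lambda|^2\\
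&\ge\tfrac12\mathbb E\operatorname{tr}(N_{\lambda_0}\Theta')-\mathbb E\big\|N_\lambda^{1/2}-N_{\lambda_0}^{1/2}\big\|_F^2-\mathbb E|\mu_\lambda|^2\\
&\ge\tfrac12\mathbb E\operatorname{tr}(\Gamma\Theta')-4\eta k .
\end{aligned}$$
The second line uses $\operatorname{tr}(N\Theta')=\|\Theta'^{1/2}N^{1/2}\|_F^2$, the bound $\Theta'\preceq\mathrm{Id}$, and $\|U\|_F^2\ge\frac12\|U'\|_F^2-\|U-U'\|_F^2$. The third uses (17)–(19) and $N_{\lambda_0}\succeq\Gamma$.

By (21), replacing $\Theta'$ with $\Theta(x+g)$ changes $\mathbb E\operatorname{tr}(\Gamma\Theta')$ by at most
$$s\,\mathbb E\big[\|\Gamma\|_F|\zeta|\big]\le\big(\tau\,\mathbb E\|\Gamma\|_F^2\big)^{1/2}\sqrt k\le\sqrt{2\eta}\,k .$$
So (22) and $\eta=1/100$ give
$$\frac{d^2}{ds^2}\mathbb EF(x+s\zeta)\ge\frac k3-\frac{\sqrt k\,|x|}2 .$$
The first derivative vanishes at $s=0$, because $\mathbb E\zeta=0$. Hence
$$\mathbb EF(x+\sqrt\tau\zeta)-F(x)\ge\frac\tau2\Big(\frac k3-\frac{\sqrt k\,|x|}2\Big).\tag{23}$$

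Let $v_1,\dots,v_m$ be independent copies of $v$, and put $U_j=\sqrt\tau\sum_{i\le j}Pv_i$. By (20), $\mathbb E|U_j|\le\sqrt{m\tau k}=\sqrt k/3$. Applying (23) successively at $U_0,\dots,U_{m-1}$ gives
$$\mathbb EF(U_m)-F(0)\ge m\tau k/12=k/108 .$$
On the other hand, every gradient of $F$ lies in $\mathcal K$, and $\langle y,Px\rangle=\langle y,x\rangle$ for $y\in\mathcal K$. By symmetrization and $\|v_i\|\le2$,
$$\mathbb EF(U_m)-F(0)\le\frac{\kappa\sqrt\tau}{\eta a}\,\mathbb E\Big\|\sum_{i\le m}v_i\Big\|\le\frac{4\kappa}{3\eta a}\cdot\frac{r_m}{\sqrt m}.$$
The last two displays prove (15). Therefore $w\le Lak\le CL^2r_m/\sqrt m$, which completes the proof of Theorem 2. ∎

## 6 Extension to Arbitrary Norms

Theorem 2 makes no assumption on the norm. We can therefore replace type by information at a single scale.

### 6.1 Long Martingales Force Copies of $\ell_1$

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every norm on $\mathbb R^d$ and every $0<\varepsilon<1$,*
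$$R_n(B)\le\varepsilon n\qquad\text{whenever}\qquad n\ge C_0\,\varepsilon^{-3}L^4\,d^{2/3}\,\ell(\varepsilon/64)^{1/3}.$$
*Thus, if some $B$-valued tree of depth $n$ has $\mathbb E\|\sum_t\sigma_tz_t\|>\varepsilon n$, then $V$ has a subspace that is $(64/\varepsilon)$-isomorphic to $\ell_1^k$ for some*
$$k\ge\frac{c\,\varepsilon^9}{L^{12}}\cdot\frac{n^3}{d^2}.$$

*Proof.* Put $\ell=\ell(\varepsilon/64)$ and $n_0=d^{2/3}\ell^{1/3}$, and take $C_0\ge16$. If $n\ge d/\varepsilon^2$, the claim follows from (1). Otherwise $\varepsilon^{-3}\le n<d/\varepsilon^2$, so $n\le d^3$ and $\log(2n)\le CL$.

Fix a tree and quantize it as in the proof of Theorem 1, now with $m=\lceil(d\ell^2)^{1/3}\rceil\le d$. The entropy bound $h$ satisfies $\ell h\le CL^2n_0$. Since $r_m\le m$ and $\sqrt{dm}\le2n_0$, inequality (10) bounds the contribution of the errors by $CL\sqrt{nn_0}$.

Codewords of probability less than $\exp(-4h/\varepsilon)$ have total probability at most $\varepsilon/4$, so they contribute at most $\varepsilon n/4$. There are at most $\exp(4h/\varepsilon)$ other codewords. By (8) with $\alpha=\varepsilon/16$, they contribute at most $\varepsilon n/4+CL\sqrt{n\ell h/\varepsilon}$. Thus
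$$R_n(B)\le\varepsilon n/2+CL^2\sqrt{nn_0/\varepsilon},$$
which is at most $\varepsilon n$ when $C_0$ is large enough. ∎

### 6.2 From Existence to Search

**Corollary 4.** *Let $0<\varepsilon<1$. Suppose that, for every $S\subseteq B$, each point of $\mathrm{conv}(S)$ is within $\varepsilon/128$ of a convex combination of at most $k$ points of $S$. Then, for a suitable penalty, Algorithm 1 solves every instance of (3) to accuracy $6\varepsilon$ in*
$$C\,\varepsilon^{-3}\log(2/\varepsilon)\,L^4\,d^{2/3}k^{1/3}$$
*greedy steps.*

*Proof.* First, $\ell(\varepsilon/64)<2k$. Otherwise, take $2k$ vectors as in the definition of $\ell(\varepsilon/64)$. Their average would be at distance at least $\varepsilon/64$ from every convex combination of $k$ of them.

Let $n$ be the least integer allowed in Theorem 3. Set $\psi(z)=\varepsilon/n$ for $0<\|z\|\le1/n$, and $\psi(z)=\infty$ for $\|z\|>1/n$. Lemma 2 with $b=n$ gives
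$$\Delta\le\sup_{M\ge0}\big[\varepsilon(1+M/n)-\varepsilon M/n\big]=\varepsilon .$$
With $\alpha=1/(2n)$, inequality (5) becomes $\delta_{t+1}\le(1-\alpha)\delta_t+4\varepsilon\alpha$. As $\delta_0\le2$, we get
$$f(x_t)-f(x^\star)\le5\varepsilon+2e^{-t/(2n)}.$$
Take $t=\lceil2n\log(2/\varepsilon)\rceil$. ∎

## 7 Future Work

First, our results place the best exponent of $d^{1/q}$ in (6) between $1/2$ and $2/(p+2)$. These values agree only in the limit $p\to2$, and we do not know the answer for any $p<2$.

Second, the surrogate $\Phi$ is defined by a supremum over all trees. It would be useful to obtain the same number of greedy steps with a surrogate that can be evaluated in polynomial time.

Finally, we have not tried to optimize the logarithmic factors or the powers of $\varepsilon$ in Section 6.

## Appendix

### A Proofs

*Proof of Lemma 2.* Let $\rho_j(x)$ be the supremum of $\mathbb E\|x+\sum_{t\le j}\sigma_tz_t\|$ over $S$-valued trees. Then $\rho_j(x)\ge\|x\|$, and
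$$\rho_j(x)\ge\tfrac12\rho_{j-1}(x+z)+\tfrac12\rho_{j-1}(x-z)\qquad(z\in S).$$
Divide the nonzero terms of the given tree into consecutive blocks of length $b$, the last possibly shorter. Whether a given block starts at time $t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$.

Within a block, let $i$ count the terms used so far and let $x$ be their signed sum. Then $\rho_{b-i}(x)$ is a supermartingale starting at $R_b(S)$. So, given that a block starts, its sum has expected norm at most $R_b(S)$. The expected number of blocks is at most $1+M/b$. ∎

*Proof of Lemma 3.* Fix $0<\delta\le1$, and let $\mathcal G=\frac\delta2\mathbb Z\cap[-1,1]$. Say that a subset $\mathcal Y$ of the dual ball *shatters* a set of pairs $(x_i,s_i)\in S\times\mathcal G$ if every sign pattern $(\epsilon_i)$ admits a $y\in\mathcal Y$ with $\epsilon_i(\langle y,x_i\rangle-s_i)\ge\delta/4$ for all $i$. Let $\nu(\mathcal Y)$ count the shattered sets, including the empty set when $\mathcal Y\ne\emptyset$.

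Half the difference of the witnesses for $\epsilon$ and $-\epsilon$ shows that $\|\sum\alpha_ix_i\|\ge\frac\delta4\sum|\alpha_i|$. Hence shattered sets have at most $\ell(\delta/4)$ elements, and
$$\nu(\mathcal Y)\le(1+5|S|/\delta)^{\ell(\delta/4)}.$$

For a pair $(x,s)$, let $\mathcal Y_\pm=\{y\in\mathcal Y:\pm(\langle y,x\rangle-s)\ge\delta/4\}$. No set shattered by $\mathcal Y_+$ or $\mathcal Y_-$ contains $(x,s)$. A set shattered by both remains shattered by $\mathcal Y$ after $(x,s)$ is added. Thus $\nu(\mathcal Y)\ge\nu(\mathcal Y_+)+\nu(\mathcal Y_-)$.

In a tree witnessing $\mathrm{sfat}_\delta(S)$, round the thresholds to $\mathcal G$. A margin of $\delta/4$ remains. Induction on the depth shows that the dual ball has $\nu\ge2^{\mathrm{sfat}_\delta(S)}$. For $\delta\ge1/n$, it follows that
$$\mathrm{sfat}_\delta(S)\le C\,\ell(\delta/4)\,h\log(2n).$$
Fact 4 now gives (8).

For the last assertion, take $\alpha=T_p(h/n)^{1/q}\ge1/n$. If $\alpha>1$, use $R_n(S)\le n$. Otherwise, since $q>2$, the integral in (8) is at most $C_pT_p^{q/2}\alpha^{1-q/2}=C_p\alpha\sqrt{n/h}$. ∎

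*Proof of Lemma 4.* Choose coordinates with $Q=\mathrm{Id}$. For $s>0$, let $F(x)=\mathbb E\|x+sg\|\ge\|x\|$. If $y$ is the gradient of the norm, then
$$\langle\nabla^2F(x)z,z\rangle=\frac1s\,\mathbb E\big[\langle g,z\rangle\langle y(x+sg),z\rangle\big]\le\frac{|z|\,\|z\|}s .$$
Taylor's formula, applied at each level of the tree, gives
$$\mathbb E\Big\|\sum_t\sigma_tz_t\Big\|\le s\,\mathbb E\|g\|+\frac1{2s}\sum_t\mathbb E\big[|z_t|\,\|z_t\|\big].$$
Optimize over $s$. ∎

*Construction for Example 3.* Split $\mathbb R^d$ into $n$ blocks of $n$ coordinates. Call a sign sequence of length at most $n$ a *node*. For each node $v$ of length $t-1<n$, let $w_v$ be supported on block $t$, with entries $\pm n^{-1/2}$. Choose all these entries independently and uniformly. Put
$$y_v=\sum_{t\le\mathrm{length}(v)}v_t\,w_{(v_1,\dots,v_{t-1})},\qquad \|x\|=\max\Big\{|x|,\ \max_v|\langle y_v,x\rangle|\Big\}.$$
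Each block of each $y_v$ has Euclidean norm at most 1, so $\|w_v\|=1$. The tree $z_t=w_{(\sigma_1,\dots,\sigma_{t-1})}$ has signed sum $y_\sigma$, whose norm is at least $|y_\sigma|^2=n$. Hence $R_n(B)=n$.

It remains to bound $T_2$. A *segment* is a difference $z=y_v-y_{v'}$, where $v'$ is a proper prefix of $v$. It *uses* the nodes whose vectors $w$ occur in it. There are at most $e^{2n}$ segments, and segments using disjoint sets of nodes are independent.

Let $\mathcal M=\{M:0\preceq M\preceq\mathrm{Id}/n,\ \operatorname{tr}M\le1\}$. For a fixed segment $z$ and $M\in\mathcal M$, comparison of signs with Gaussians gives
$$\mathbb E\exp\big(\tfrac{n^2}4z^\top Mz\big)\le\det(\mathrm{Id}-nM/2)^{-1/2}\le e^{n/2}.$$
So $\mathbb P(z^\top Mz>20/n)\le e^{-4n}$. The set $\mathcal M$ has an $n^{-2}$-net in operator norm of size at most $e^{2nd^2}$, and $|z|^2\le n$. By a union bound, we can fix the vectors $w_v$ so that no $M\in\mathcal M$ admits $2d^2$ segments that use disjoint sets of nodes and all satisfy $z^\top Mz>21/n$.

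Given $M\in\mathcal M$, grow a set $\mathcal U$ of nodes from the root as follows. While some $v\notin\mathcal U$ has $z^\top Mz>21/n$ for the segment from its longest prefix in $\mathcal U$, add both children of every node used by that segment. The selected segments use disjoint sets of nodes. The process therefore stops with $|\mathcal U|\le1+4nd^2$. Every $y_v$ can then be written as
$$y_v=y_{v'}+z_v,\qquad v'\in\mathcal U,\qquad z_v^\top Mz_v\le21/n.$$

Now let $\sum_i\|x_i\|^2=1$, and let $\gamma=\sum_ig_ix_i$ with independent standard Gaussians $g_i$. Its covariance has trace at most 1, and each $\langle y_v,\gamma\rangle$ has variance at most 1. Obtain $M\in\mathcal M$ by truncating the eigenvalues of this covariance at $1/n$. Let $P$ project onto the eigenvectors whose eigenvalues exceeded $1/n$. Then:

- $\mathbb E\max_{v'\in\mathcal U}|\langle y_{v'},\gamma\rangle|\le C\sqrt L$.
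- $|Pz_v|^2\le21$ for all $v$, so $\mathbb E\max_v|\langle z_v,P\gamma\rangle|\le\sqrt{21}$.
- Each $\langle z_v,(\mathrm{Id}-P)\gamma\rangle$ has variance at most $21/n$. There are fewer than $2^{n+1}$ nodes, so the expected maximum of their absolute values is at most $C$.

Hence $\mathbb E\|\gamma\|\le C\sqrt L$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so $T_p\le T_2\le C\sqrt L$. Finally, $R_n(B)=n$ gives $K_p\ge n^{1/q}$. ∎
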